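# One Linear Distributed Controller Regulates All Admissible Networks of Unknown, Physically Coupled Linear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider output regulation of linear agents whose matrices, orders and physical couplings are unknown. The exosystem has its spectrum on the imaginary axis, and its state and model spread through a uniformly rooted time-varying digraph. Using only the input, output and exosystem dimensions and a common clock, we construct one distributed controller that achieves exponential regulation for every plant satisfying two rank conditions. For uncoupled agents these conditions are stabilizability, detectability and nonresonance. In general they are necessary for robust, internally stable regulation over all such digraphs, even by nonlinear controllers that know the plant. Each compensator is linear and consists of an internal model and two further states. Its gains are functions of time, fixed in advance. They are unbounded, which is unavoidable, but may grow arbitrarily slowly. For any compact set of admissible plants and exosystem polynomials, periodic gains suffice and convergence is uniformly exponential. The state converges to a steady state, which is unique when the plant is square.

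## I. Introduction

In distributed output regulation, a group of agents must track references and reject disturbances produced by an exosystem that only some of them can observe. For a single plant, robust solutions are described by the internal model principle [1], [2]. In a network, a standard approach is to give each agent a consensus-based estimate of the exosystem's state [3], and also of its dynamics [4].

Cai [5] combined these ideas by letting the agents learn the internal model through consensus. His main theorem concerns physically uncoupled agents, possibly non-minimum-phase, on a time-varying digraph. It gives uniformly exponential regulation on *some* neighborhood of a known nominal model. Kawamura, Cai and Kishida [6] developed this design further and extended it to synchronization. Recent work on fixed digraphs includes structured gain synthesis from nominal models [7], and learning the gains from data for identical followers that know the exosystem's minimal polynomial [8].

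Large uncertainty is usually treated by nonlinear adaptation or switching [9]–[11]. Linear time-varying feedback is an alternative. Periodic controllers can stabilize finitely many plants at once [12]. Miller [13], following the first-order case in [14], handles a known compact set of controllable and observable plants with a centralized periodic controller.

For coupled plants, the time-invariant decentralized servomechanism problem was solved by Davison [15]. Time-varying decentralized feedback can remove fixed modes by signalling through the plant [16], and only the so-called quotient fixed modes remain [17], [18]. Finite families can then be stabilized simultaneously [19]. All of these linear designs start from a model or from a bounded set of models.

This paper shows that no such information is needed. We keep the two-part structure, the measurements and the linear compensator form of [5], and strengthen its theorem in three ways.

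1. The neighborhood is replaced by the set of *all* admissible plants, of all orders. One controller, designed without a model, regulates each of them exponentially. The uniformity in the initial time obtained in [5] is retained on any prescribed compact admissible set.
2. The agents may be physically coupled, with unknown pattern and strength. Admissibility then consists of two rank conditions, which we prove necessary for robust, internally stable regulation over all uniformly rooted networks.
3. The order of each compensator is independent of the order of the plant.

As in [5], the exosystem has imaginary spectrum. Coupled agents need a common clock. When there are more inputs than outputs, a steady motion invisible in the regulated outputs may persist.

The closest earlier results are [5], [13] and [19]. The idea that a linear controller can multiply a signal by unknown Markov parameters, by probing the plant, is Miller's. The new step is an induction over invariant subspaces, which yields one decentralized contraction for a whole compact family, even where the coupling pattern or the minimal order changes. It uses an elementary rank-one analogue of the central polynomials of Formanek [20] and Razmyslov.

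Section II states the problem and Section III constructs the controller. Section IV contains the main theorem and its converse. Section V gives an example and Section VI concludes.

## II. Problem Formulation

The agents $i\in\mathcal V=\{1,\dots,N\}$ form the plant

$$
\dot x=Ax+\sum_{j\in\mathcal V}B_ju_j+Pw_0,\qquad
z_i=C_ix+\sum_{j\in\mathcal V}D_{ij}u_j+Q_iw_0. \tag{1}
$$

Here $x\in\mathbb R^n$, and agent $i$ has input $u_i\in\mathbb R^{m_i}$ and regulated output $z_i\in\mathbb R^{q_i}$. Symbols without indices denote stacked quantities, and $m=\sum m_i$, $q=\sum q_i$. The plant is *square* if $m=q$. The agents are *uncoupled* if $A,B,C,D$ are block diagonal, as in [5].

The exosystem is $\dot w_0=S_0w_0$, $w_0\in\mathbb R^r$, and its minimal polynomial is

$$
\chi(s)=s^k+c_{0,1}s^{k-1}+\dots+c_{0,k}.
$$

We call $\wp=(A,B,C,D,c_0)$ the *data point*. The designer knows $N,m_i,q_i,r,k$, but not $n,\wp,P,Q,S_0$.

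The exosystem is node $0$ of the communication network. The weight $a_{ij}(t)\ge0$ is positive when agent $i$ receives from node $j$ at time $t$. The weights are bounded and piecewise continuous, and $a_{ii}=a_{0j}=0$. Node $0$ supplies $w_0,S_0,c_0$ to its current receivers. Following [5], agent $i$ keeps an estimate $w_i$ of $w_0$ and measures

$$
e_i=C_ix+\sum_jD_{ij}u_j+Q_iw_i=z_i+Q_i(w_i-w_0). \tag{2}
$$

*Problem.* Find a single distributed controller under which $z(t)\to0$ exponentially, for all $P$, $Q$ and initial conditions, on as large a set of data points as possible.

*Notation.* For $J\subseteq\mathcal V$, let $J^c=\mathcal V\setminus J$. The matrices $B_J$ and $D_J$ consist of the block columns indexed by $J$, and $C_J$ of the block rows. The corresponding principal block of $D$ is $D_{JJ}$, and $q_J=\sum_{i\in J}q_i$. A set containing systems of different orders is *compact* if it is a finite union of compact sets, each of one order.

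## III. Structure of Distributed Controller

Call $J\subseteq\mathcal V$ *closed* if the transfer matrix from $u_J$ to $z_{J^c}$ is zero. In particular $\emptyset$ and $\mathcal V$ are closed. We use four assumptions.

**(H1)** All roots of $\chi$ lie on the imaginary axis.

**(H2)** There are $T_0,\alpha>0$ such that, for every $t\ge0$, each agent is reachable from node $0$ along edges $(j,i)$ with $\int_t^{t+T_0}a_{ij}\ge\alpha$.

**(H3)** For every closed $J$ and every $\lambda$ with $\operatorname{Re}\lambda\ge0$,

$$
\operatorname{rank}\begin{bmatrix}A-\lambda I&B_J\\ C_{J^c}&0\end{bmatrix}=n. \tag{3}
$$

**(H4)** For every closed $J$ and every root $\lambda$ of $\chi$,

$$
\operatorname{rank}\begin{bmatrix}A-\lambda I&B_J\\ C&D_J\end{bmatrix}=n+q_J. \tag{4}
$$

A data point is *admissible* if it satisfies (H1), (H3) and (H4). Condition (H3) is the familiar exclusion of unstable quotient fixed modes (cf. [17], [18]).

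For uncoupled agents every $J$ is closed, and the ranks add over the agents. Then (H3) and (H4) say exactly that each agent is stabilizable and detectable and that its Rosenbrock matrix has full row rank at the roots of $\chi$. These are assumptions (A1), (A2) and (A5) of [5].

For admissible $\wp$, let $\mu(\wp)$ be the supremum of those $\gamma$ for which (3) holds for all closed $J$ and all $\operatorname{Re}\lambda\ge-\gamma$. Since (3) can fail only at eigenvalues of $A$, we have $\mu(\wp)\in(0,\infty]$.

Assumption (H2) is uniform connectivity in the form required by Moreau's theorem [21], on which [5] also relies. Define $H(t)\in\mathbb R^{N\times N}$ by $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $i\ne j$. By that theorem, (H2) gives $\kappa_0,\gamma_0>0$ such that the transition matrix of $-H(t)$ satisfies

$$
\|\Phi_H(t,s)\|\le\kappa_0e^{-\gamma_0(t-s)},\qquad t\ge s\ge0. \tag{5}
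$$

**Distributed exosystem generator.** We use the generator of [4], [5], together with consensus on the coefficients of $\chi$:

$$
\begin{aligned}
\dot S_i&=\sum_{j=0}^Na_{ij}(S_j-S_i),\qquad
\dot c_i=\sum_{j=0}^Na_{ij}(c_j-c_i),\\
\dot w_i&=S_iw_i+\sum_{j=0}^Na_{ij}(w_j-w_i).
\end{aligned} \tag{6}
$$

Nothing else is communicated.

**Distributed dynamic compensator.** Let $G'(c)$ be the $k\times k$ companion matrix with ones on the superdiagonal and last row $-[c_k\ \cdots\ c_1]$. Put $G_i(c)=I_{m_i}\otimes G'(c)$ and $\Gamma_i=I_{m_i}\otimes[1\ 0\ \cdots\ 0]$. Agent $i$ runs

$$
\dot\eta_i=G_i(c_i)\eta_i+v_i,\qquad u_i=\Gamma_i\eta_i,\qquad
\begin{bmatrix}v_i\\ \dot\rho_i\end{bmatrix}=K_i(t)\begin{bmatrix}e_i\\ \rho_i\end{bmatrix}, \tag{7}
$$

where $\rho_i\in\mathbb R^2$. This is a strictly proper linear system of order $m_ik+2$. We call the two entries of $\rho_i$ the *registers* of agent $i$.

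The gains $K_i$ are designed for auxiliary systems $\Sigma=(\hat A,\hat B,\hat C)$ of arbitrary order, with the same channel sizes, in the loop

$$
\dot\zeta=\hat A\zeta+\sum_i\hat B_iv_i,\qquad
\begin{bmatrix}v_i\\ \dot\rho_i\end{bmatrix}=K_i(t)\begin{bmatrix}\hat C_i\zeta\\ \rho_i\end{bmatrix}. \tag{8}
$$

Let $\Phi(t,s)$ be the transition matrix of (8). The design has an algebraic step and a realization step.

A *tuple* $p=(F,L_1,\dots,L_\ell,\gamma)$ consists of a real number $\gamma$ and real square matrices of a common size, with $\operatorname{rank}L_j\le1$. A subspace is *invariant* if $F$ and all $L_j$ preserve it. Given invariant subspaces $U'\subsetneq U$, let the columns of $Y$ be any orthonormal basis of $U\cap U'^\perp$. The tuple

$$
(Y^\top FY,\ Y^\top L_1Y,\ \dots,\ Y^\top L_\ell Y,\ \gamma)
$$

represents the maps induced on $U/U'$, and is called a *section* of $p$. We call $p$ *good* if, in every section where all the $L_j$ vanish, the eigenvalues of $F$ have real parts less than $-\gamma$.

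A section of a section is a section, so sections of good tuples are good. For any sequence of sections of convergent tuples, we can pass to a subsequence along which the dimensions are constant and orthonormal bases of $U'$ and $U\cap U'^\perp$ converge. Invariance survives the limit. Hence the sections of the members of a compact set form a compact set. For the same reason, a limit of tuples that are not good is not good, so goodness is an open condition.

A *loop polynomial* is a real linear combination of words in the letters $F,L_1,\dots,L_\ell$, each word containing at least one $L_j$. A *schedule of length* $\tau\ge1$ is a formal product, in any order, of $\tau$ factors $e^F$ and finitely many factors $e^Z$, where each $Z$ is a loop polynomial.

**Lemma 1.** For every compact set $\mathcal K$ of good tuples there is a schedule $\Psi$, of some length $\tau$, such that $\|\Psi(p)\|\le\frac12e^{-\gamma\tau}$ for all $p\in\mathcal K$.

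*Proof.* We use induction on an upper bound $d$ for the sizes in $\mathcal K$. For $d=0$ the set is empty, and we take $\Psi=e^F$.

Let $d\ge1$. Apply the induction hypothesis to all sections of size less than $d$ of members of $\mathcal K$, obtaining $\Psi$ and $\tau$. Let $\varrho(p)$ be the spectral radius of $e^{\gamma\tau}\Psi(p)$, and consider the compact set

$$
\mathcal B=\{p\in\mathcal K:\varrho(p)\ge1\}.
$$

A member $p$ of $\mathcal K$ lies outside $\mathcal B$ in each of the following cases.

- It has size less than $d$. Then it is one of the sections just used.
- It has a nontrivial invariant subspace. Then $\Psi(p)$ is block triangular in an orthonormal basis, and its diagonal blocks are values of $\Psi$ at smaller sections.
- All its $L_j$ vanish. Then $\Psi(p)=e^{\tau F}$, and $\varrho(p)<1$ because $p$ is good.

Fix $p^*\in\mathcal B$. It has size $d$ and no nontrivial invariant subspace, and some letter $L=L_j$ is nonzero at $p^*$. Write $L=bf$, with $b$ a column and $f$ a row. The span of the vectors $Vb$, over all words $V$ including the empty word, is invariant and nonzero. It is therefore $\mathbb R^d$. The common kernel of the rows $fW$ is invariant and proper, so it is zero. Thus there are words $V_1,\dots,V_d,W_1,\dots,W_d$ for which

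$$
\mathbf V=[V_1b\ \cdots\ V_db],\qquad \mathbf W=\operatorname{col}(fW_1,\dots,fW_d)
$$

are invertible at $p^*$.

Keep these words, and form $\mathbf V,\mathbf W$ for an arbitrary tuple of size $d$, with any factorization $L=bf$. Since $\operatorname{adj}(\mathbf{WV})=\operatorname{adj}(\mathbf V)\operatorname{adj}(\mathbf W)$,

$$
\det(\mathbf{WV})\,I=\mathbf V\operatorname{adj}(\mathbf{WV})\mathbf W
=\sum_{a,l}\operatorname{adj}(\mathbf{WV})_{al}\,V_aLW_l. \tag{9}
$$

Each entry of the adjugate is a fixed polynomial in the scalars $fW_{l'}V_{a'}b$. These scalars can be absorbed one at a time through the identity

$$
(fW_{l'}V_{a'}b)\,L=LW_{l'}V_{a'}L.
$$

So (9) is the value of a loop polynomial $Z$ whose coefficients do not depend on the tuple. It is a real multiple of $I$ at every tuple of size $d$, and it is nonzero at $p^*$. It vanishes at every smaller tuple $p$, because padding the matrices with zeros shows that $\operatorname{diag}(Z(p),0)$ is a multiple of $I$.

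By compactness, finitely many such polynomials have no common zero on $\mathcal B$. Let $Z_*$ be the sum of their squares. Then $Z_*(p)=\psi(p)I$, where $\psi$ is continuous, nonnegative on $\mathcal K$, and positive on $\mathcal B$. For large $\Lambda$ we have $e^{-\Lambda\psi}\varrho<1$ on all of $\mathcal K$.

The matrices $e^{\gamma\tau}e^{-\Lambda Z_*(p)}\Psi(p)$ thus form a compact set and have spectral radii less than one. Their powers tend to zero uniformly. A sufficiently high power of $e^{-\Lambda Z_*}\Psi$ is the required schedule. $\square$

To a pair $(\Sigma,\gamma)$ we associate the tuple with $F=\hat A$ whose $L_j$ list all products $bf$, where $b$ is a column of $\hat B_i$ and $f$ is a row of $\hat C_i$ *for the same* $i$. The pair is good if this tuple is good.

**Lemma 2.** For every compact set $\mathcal K$ of good pairs there are $T\ge1$ and piecewise constant gains on $[0,T)$ such that $\|\Phi(T,0)\|\le e^{-\gamma T}$ for all $(\Sigma,\gamma)\in\mathcal K$.

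*Proof.* Consider linear maps of $(\zeta,\rho)$ that depend on $\Sigma$. Call such a map *fast* if, for every $\varepsilon>0$, one choice of piecewise constant gains on an interval shorter than $\varepsilon$ gives a transition matrix within $\varepsilon$ of it throughout $\mathcal K$. Fast maps are bounded on $\mathcal K$. Hence products and uniform limits of fast maps are fast.

*Step 1: elementary maps.* Let $\sigma$ be a register of agent $i$, $b$ a column of $\hat B_i$, and $f$ a row of $\hat C_i$. We claim that the following are fast for all $\theta\in\mathbb R$ and $j\ge0$:

$$
\text{reset: }\sigma\leftarrow0,\qquad
\text{read: }\sigma\leftarrow\sigma+\theta f\hat A^j\zeta,\qquad
\text{write: }\zeta\leftarrow\zeta+\theta\hat A^jb\,\sigma.
$$

Apply for time $h$ the feedback $\dot\sigma=\theta f\zeta/h$, or the feedback with $\hat B_iv_i=\theta b\sigma/h$. As $h\to0$, we obtain the read and the write with $j=0$. Likewise $\dot\sigma=-\Lambda\sigma/h$ gives $\sigma\leftarrow e^{-\Lambda}\sigma$, and $\Lambda\to\infty$ gives the reset.

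Assume the claim for $j$. Read with coefficient $-\theta/h$, wait for time $h$ with zero gains, and read with coefficient $\theta/h$. This adds $\theta f\hat A^j(e^{h\hat A}-I)\zeta/h$ to $\sigma$ and multiplies $\zeta$ by $e^{h\hat A}$. Similarly, writing with $\theta/h$, waiting, and writing with $-\theta/h$ sends $\zeta$ to

$$
e^{h\hat A}\zeta+\theta h^{-1}(e^{h\hat A}-I)\hat A^jb\,\sigma.
$$

Choose $h$ small, and then approximate the two reads or writes closely enough. This proves the claim for $j+1$.

*Step 2: words.* A word containing some $L_j$ factors as $W=\beta_l\phi_l\cdots\beta_1\phi_1$. Here $\beta_a$ has the form $\hat A^jb$ and $\phi_a$ has the form $f\hat A^{j'}$, with $b$ and $f$ belonging to one agent $i_a$.

Reset all registers and read $\phi_1\zeta$ into a register of agent $i_1$. Suppose now that a register $\sigma$ of agent $i_a$ holds a value $\sigma_0$ and all other registers are zero. Choose a register $\sigma'\ne\sigma$ of agent $i_{a+1}$, which is possible even if $i_{a+1}=i_a$. Perform, in order,

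$$
\sigma'\leftarrow\sigma'-\phi_{a+1}\zeta,\quad
\zeta\leftarrow\zeta+\beta_a\sigma,\quad
\sigma'\leftarrow\sigma'+\phi_{a+1}\zeta,\quad
\zeta\leftarrow\zeta-\beta_a\sigma,\quad
\sigma\leftarrow0.
$$

This restores $\zeta$ and leaves $\phi_{a+1}\beta_a\sigma_0$ in $\sigma'$. After $l-1$ such transfers, write the last register along $\theta\beta_l$ and reset it. We conclude that $\operatorname{diag}(I+\theta W,0)$ is fast.

*Step 3: schedules.* For a loop polynomial $Z=\sum_a\theta_aW_a$, the products $\big(\prod_a(I+\theta_aW_a/\Lambda)\big)^\Lambda$ converge to $e^Z$ uniformly on $\mathcal K$ as the integer $\Lambda$ grows. So $\operatorname{diag}(e^Z,0)$ is fast.

Take $\Psi$ from Lemma 1. Reset the registers and execute its factors from right to left, realizing $e^F$ by zero gains on a unit interval. The total time $T\ge\tau$ can be made arbitrarily close to $\tau$, with $\Phi(T,0)$ uniformly as close as we wish to $\operatorname{diag}(\Psi,0)$. Since $\gamma$ is bounded on $\mathcal K$, the factor $\frac12$ absorbs both errors. $\square$

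We can now specify the two kinds of gains.

**Periodic gains.** Repeating the gains of Lemma 2 gives a constant $\kappa$ such that, throughout $\mathcal K$,

$$
\|\Phi(t,s)\|\le\kappa e^{-\gamma(t-s)},\qquad t\ge s\ge0. \tag{10}
$$

**Universal gains.** Let $g:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Let $\mathcal K_\nu$ consist of the pairs of order and norm at most $\nu$ whose distance from every non-good pair of the same order is at least $1/\nu$. These sets are compact and increasing. Since goodness is open, they exhaust the good pairs.

Apply Lemma 2 to $\mathcal K_\nu$, and call the resulting gains on $[0,T_\nu)$ the $\nu$th *pattern*. Choose nondecreasing $\kappa_\nu\ge1$ that bound these gains and also bound $e^{\gamma(t-s)}\|\Phi(t,s)\|$ on $\mathcal K_\nu$ for $0\le s\le t\le T_\nu$. Choose $t_1<t_2<\cdots$ such that $g(t_\nu)\ge\kappa_\nu^2$ and $t_{\nu+1}-t_\nu$ is an integer multiple of $T_\nu$. Use zero gains before $t_1$, and repeat the $\nu$th pattern on $[t_\nu,t_{\nu+1})$. Then $\|K_i(t)\|\le g(t)$.

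Let $(\Sigma,\gamma)\in\mathcal K_\nu$ and $t\ge s\ge t_\nu$. The interval $[s,t]$ consists of complete patterns and at most two incomplete ones. Hence $\|\Phi(t,s)\|\le g(t)e^{-\gamma(t-s)}$. The initial interval $[0,t_\nu]$ costs only a constant factor. So every good pair has a constant $\kappa$ with

$$
\|\Phi(t,s)\|\le\kappa\,g(t)\,e^{-\gamma(t-s)},\qquad t\ge s\ge0. \tag{11}
$$

## IV. Main Result

Write $G=\operatorname{diag}(G_i(c_0))$, $\Gamma=\operatorname{diag}(\Gamma_i)$ and $\bar x=(x,\eta)$. Let $\mathcal E$ be the $k$-dimensional space of real functions annihilated by $\chi(d/dt)$. A *steady state* is a trajectory $\bar x_s$ with entries in $\mathcal E$ that satisfies (1), $\dot\eta=G\eta$, $u=\Gamma\eta$ and $z\equiv0$. Under (H1), steady states are bounded whenever $S_0$ is diagonalizable.

For an initial time $t_0$, put $\omega=|\bar x(t_0)|+|\rho(t_0)|+\sum_{i=0}^N|w_i(t_0)|$.

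**Theorem 1.** Fix $N,k,m_i,q_i$, and apply the controller (6), (7) to (1) over any network satisfying (H2).

**(a)** For every nondecreasing unbounded $g\ge1$ there are piecewise constant gains, depending only on $g,N,k,m_i,q_i$ and satisfying $\|K_i(t)\|\le g(t)$, with the following property. For every admissible data point of any order, all $P,Q$, all initial conditions at $t_0=0$, and every $0<\gamma<\min\{\gamma_0,\mu(\wp)\}$, there are a steady state $\bar x_s$ and a constant $\kappa$ such that

$$
|z(t)|+|\bar x(t)-\bar x_s(t)|+|\rho(t)|\le\kappa\,e^{-\gamma(t-t_0)}\,\omega,\qquad t\ge t_0. \tag{12}
$$

The constant $\kappa$ does not depend on the initial values of $\bar x,\rho,w_0,\dots,w_N$.

**(b)** For every compact set $\mathcal P$ of admissible data points there are periodic piecewise constant gains and $\gamma_{\mathcal P}>0$, depending only on $\mathcal P$, such that (12) holds for all $\wp\in\mathcal P$, all $t_0\ge0$ and all $0<\gamma<\min\{\gamma_0,\gamma_{\mathcal P}\}$. Given $\gamma$, $S_0$ and the network, one $\kappa$ serves for all $t_0$, all plants in $\mathcal P$, and all $P,Q,S_i(t_0),c_i(t_0)$ in a bounded set.

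In both parts, if the plant is square then $\bar x_s=Xw_0$ for a constant matrix $X$. In particular, $(x,\eta,\rho)\to0$ exponentially when $w_0=0$.

The next theorem shows that the admissible set contains every plant that can be regulated in the classical sense. It allows arbitrary deterministic causal control laws, provided the feedback loops they form have unique solutions. The laws may be designed with knowledge of $A,B,C,D,S_0$ and the network. Agent $i$ may use $e_i,z_i,Q_i,w_0$ and any messages it receives.

**Theorem 2.** Assume (H1) and fix $P$. Suppose that on every network satisfying (H2) some such controller achieves the following, for all $x(0),w_0(0)$ and all $Q$ in a nonempty open set:

- $z\to0$;
- $x$ is bounded whenever $w_0$ is bounded;
- $x\to0$ whenever $w_0=0$.

Then (H3) and (H4) hold.

*Remark 1.* For uncoupled agents, the proof of Theorem 1 applies to each agent separately. Each may then use the gains for $N=1$ on its own clock. Moreover, (H3) and (H4) are open conditions on $(A,B,C,D)$, because closedness of $J$ and loss of rank persist in limits. So part (b) recovers the regulation property of [5, Theorem 1], and lets the designer prescribe the uncertainty set. Part (b) needs a compact set for $c_0$ as well as for the plant. Part (a) needs neither, but does not assert uniformity in $t_0$.

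*Remark 2.* For square plants, the two theorems together characterize solvability. When $m>q$, a nonzero steady state may remain even if $w_0=0$. For a given uncoupled agent it can be removed by setting $u_i=R_i\tilde u_i$, because almost every $R_i\in\mathbb R^{m_i\times q_i}$ yields an admissible square agent.

To see this, let $A_i$ be the agent's state matrix. Detectability bounds the rank deficiency of $A_i-\lambda I$ by $q_i$ when $\operatorname{Re}\lambda\ge0$. It also gives the first block column of the Rosenbrock matrix full rank. Each of the finitely many relevant rank conditions can therefore be met by selecting $q_i$ inputs, and so holds outside a proper algebraic set of $R_i$. The compensator then has order $q_ik+2$, compared with $n_i+q_ik$ in [5] for an agent of order $n_i$.

*Remark 3.* No compensator $\dot\xi=E(t)\xi+F(t)e$, $u=K(t)\xi$ with bounded coefficients has the property in part (a). Take the admissible agent $\dot x=ax+u$, $z=x$. There is $\kappa>0$, depending only on the bounds, such that for $a\ge\kappa$

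$$
\tfrac{d}{dt}(x^2-|\xi|^2)\ge(2a-\kappa)x^2-\kappa|\xi|^2\ge\kappa(x^2-|\xi|^2).
$$

Thus $x$ diverges if $|x(0)|>|\xi(0)|$. Arbitrarily slow growth of the gains is therefore the best possible.

The proofs use three further lemmas, which are proved in the Appendix. From now on, $\pi(t)$ denotes a bound of the form $\kappa(1+t)^l$ that may change from line to line. Gronwall's inequality, applied to $\varphi/\pi$, shows that for continuous $\varphi\ge0$

$$
\varphi(t)\le\pi(t)\Big(\omega+\int_0^te^{-\gamma_0s}\varphi(s)\,ds\Big)\ \text{ for all }t
\quad\Longrightarrow\quad\varphi(t)\le\pi(t)\,\omega. \tag{13}
$$

The first lemma is the generator result of [5], with the rate made explicit.

**Lemma 3.** Under (H1) and (H2), with $t_0=0$, we have $|c_i(t)-c_0|\le\kappa e^{-\gamma_0t}$ and $|w_i(t)-w_0(t)|\le\pi(t)e^{-\gamma_0t}\omega$.

Let $\mathcal R_J$ be the reachable subspace of $(A,B_J)$ and $\mathcal U_J$ the unobservable subspace of $(C_{J^c},A)$. Then $J$ is closed exactly when $\mathcal R_J\subseteq\mathcal U_J$ and $D_{ij}=0$ for all $i\notin J$, $j\in J$. Let $(A^J,B^J,C^J)$ be the restriction of $(A,B_J,C_J)$ to $\mathcal R_J$.

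**Lemma 4.** Let $J$ be closed. Then (3) holds at $\lambda$ if and only if $\lambda$ is not an eigenvalue of $A$ on $\mathcal U_J/\mathcal R_J$. In that case, (4) holds at $\lambda$ if and only if

$$
\begin{bmatrix}A^J-\lambda I&B^J\\ C^J&D_{JJ}\end{bmatrix} \tag{14}
$$

has full row rank.

To connect the plant with (8), put

$$
\bar A=\begin{bmatrix}A&B\Gamma\\0&G\end{bmatrix},\qquad \bar C=[C\ \ D\Gamma],
$$

and let $\bar B_i$ be the inclusion of the $\eta_i$ coordinates. Since $\chi(G)=0$, we can write $\chi(\bar A)\bar x=(\Theta_0\bar x,0)$. Define $\Theta:\mathbb R^{n+mk}\to\mathbb R^{n+qk}$ by

$$
\Theta\bar x=(\Theta_0\bar x,\ \bar C\bar x,\ \bar C\bar A\bar x,\ \dots,\ \bar C\bar A^{k-1}\bar x).
$$

For $\zeta=(\zeta_0,\dots,\zeta_k)$, define

$$
\hat A\zeta=\Big(A\zeta_0,\ \zeta_2,\dots,\zeta_k,\ C\zeta_0-\sum_{l=1}^kc_{0,l}\zeta_{k+1-l}\Big),\qquad
\hat C\zeta=\zeta_1,\qquad\hat B_i=\Theta\bar B_i.
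$$

The identity $\bar C\chi(\bar A)=C\Theta_0$ gives

$$
\Theta\bar A=\hat A\Theta,\qquad\bar C=\hat C\Theta. \tag{15}
$$

The system $\Sigma(\wp)=(\hat A,\hat B,\hat C)$ depends polynomially on $\wp$.

**Lemma 5.** Let $\wp$ be admissible.

1. For all $P,Q$ there is a steady state that is linear in $w_0(0)$ and, for fixed $S_0$, continuous in the plant data. If $m=q$, it is the only steady state and has the form $Xw_0(t)$.
2. The map $\Theta$ is onto.
3. The pair $(\Sigma(\wp),\gamma)$ is good for $0\le\gamma<\mu(\wp)$.

*Proof of Theorem 1.* For (a), replace $g$ by $\min\{g,1+t\}$ and use the universal gains. Choose $\gamma'$ with $\gamma<\gamma'<\min\{\gamma_0,\mu(\wp)\}$. By Lemma 5, estimate (11) applies to $(\Sigma(\wp),\gamma')$.

For (b), the pairs $(\Sigma(\wp),0)$ with $\wp\in\mathcal P$ form a compact set of good pairs. By openness there is $\gamma_{\mathcal P}>0$ such that all $(\Sigma(\wp),\gamma_{\mathcal P})$ are good. Use the periodic gains for this set, and put $\gamma'=\min\{\gamma_0,\gamma_{\mathcal P}\}$. The bounds (5) and (10) and the bound on the gains are unchanged by time shifts, so we may take $t_0=0$.

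In both cases $\gamma<\gamma'\le\gamma_0$, and

$$
\|K_i(t)\|\le\pi(t),\qquad\|\Phi(t,s)\|\le\pi(t)e^{-\gamma'(t-s)}. \tag{16}
$$

Let $\bar x^*$ be the steady state from Lemma 5. By (H1), $|\bar x^*(t)|\le\pi(t)\omega$. Put $y=(\bar x-\bar x^*,\rho)$. Then $z=\bar C(\bar x-\bar x^*)$ and

$$
\dot y=M(t)y+\epsilon(t).
$$

Here $M(t)$ is the matrix of the loop (8) formed with $(\bar A,\bar B,\bar C)$. The vector $\epsilon$ collects the terms $(G_i(c_i)-G_i(c_0))\eta_i$ and $K_i(t)\operatorname{col}(Q_i(w_i-w_0),0)$. By Lemma 3,

$$
|\epsilon(t)|\le\pi(t)e^{-\gamma_0t}\big(|y(t)|+\omega\big). \tag{17}
$$

Let $\Pi=\operatorname{diag}(\Theta,I)$, which is onto, and let $\Pi^+$ be its pseudoinverse. By (15), $\Pi M=\hat M\Pi$, where $\hat M(t)$ is the matrix of (8) for $\Sigma(\wp)$.

On $\ker\Pi=\ker\Theta\times\{0\}$, both the outputs and the registers vanish. So $M(t)$ acts there as the constant map $A^\circ=\bar A|_{\ker\Theta}$. Since $\chi(A^\circ)=0$, the exponential $e^{A^\circ t}$ is a polynomial in $A^\circ$ whose coefficients are fixed elements of $\mathcal E$. Hence $\|e^{\pm A^\circ t}\|\le\pi(t)$.

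Write $y=\Pi^+\hat y+y^\circ$, with $\hat y=\Pi y$ and $y^\circ\in\ker\Pi$. Then

$$
\dot{\hat y}=\hat M\hat y+\Pi\epsilon,\qquad
\dot y^\circ=A^\circ y^\circ+\epsilon^\circ,\qquad
\epsilon^\circ=(I-\Pi^+\Pi)(M\Pi^+\hat y+\epsilon). \tag{18}
$$

Apply variation of constants to these two equations in turn. With (16) and (17), this gives

$$
|y(t)|\le\pi(t)\Big(\omega+\int_0^t|\epsilon(s)|\,ds\Big)
\le\pi(t)\Big(\omega+\int_0^te^{-\gamma_0s}|y(s)|\,ds\Big).
$$

By (13), $|y(t)|\le\pi(t)\omega$. Therefore $|\epsilon(t)|\le\pi(t)e^{-\gamma_0t}\omega$. Returning to (18) and using (16), we obtain

$$
|\hat y(t)|+|\epsilon^\circ(t)|\le\pi(t)e^{-\gamma't}\omega.
$$

This bounds $z$ and $\rho$, which are components of $\hat y$.

The vector $y_\infty=y^\circ(0)+\int_0^\infty e^{-A^\circ s}\epsilon^\circ(s)\,ds$ is now well defined, and

$$
|y^\circ(t)-e^{A^\circ t}y_\infty|
=\Big|\int_t^\infty e^{A^\circ(t-s)}\epsilon^\circ(s)\,ds\Big|\le\pi(t)e^{-\gamma't}\omega.
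$$

Regarded as a trajectory in $\ker\Theta$, the function $e^{A^\circ t}y_\infty$ has entries in $\mathcal E$ and zero output. So $\bar x_s=\bar x^*+e^{A^\circ t}y_\infty$ is a steady state. Since $\gamma<\gamma'$, estimate (12) follows.

In case (b), the constants come from (5), (10), the stated bounded data, and continuous functions of the plant. They are therefore uniform as claimed. The assertion about square plants follows from Lemma 5(1). $\square$

*Proof of Theorem 2.* Take the network in which node $0$ transmits to the agents periodically, one at a time, and there are no other edges. It satisfies (H2).

Let $J$ be closed. The outputs outside $J$ depend on $x$ only through its class modulo $\mathcal U_J$, and this class is not driven by $u_J$. So the agents outside $J$, together with this quotient of the plant, form a feedback loop of their own. Consequently $u_{J^c}$ is unchanged if we alter the rows of $Q$ in $J$, or add an element of $\mathcal U_J$ to $x(0)$.

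First let $w_0=0$, and compare the solutions starting from $0$ and from any point of $\mathcal U_J$. Their difference stays in $\mathcal U_J$, evolves freely modulo $\mathcal R_J$, and tends to zero. So $A$ is Hurwitz on $\mathcal U_J/\mathcal R_J$, and Lemma 4 gives (H3).

Suppose next that (4) fails at a root $\lambda$ of $\chi$. By Lemma 4, a nonzero complex row $(\phi,\psi)$ annihilates (14). Since $(A^J,B^J)$ is controllable, $\psi\ne0$. Take an eigenvector $v$ with $S_0v=\lambda v$, real if $\lambda=0$, and the bounded signal $w_0=\operatorname{Re}(e^{\lambda t}v)$. Choose a small real matrix $\Delta$ with $\psi\Delta v\ne0$.

Compare two solutions with equal initial conditions, the second having $\Delta$ added to the rows of $Q$ in $J$. Their difference satisfies $\delta x\in\mathcal R_J$ and

$$
\frac{d}{dt}\big(e^{-\lambda t}\phi\,\delta x\big)=e^{-\lambda t}\psi\,(\Delta w_0-\delta z_J).
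$$

The time average of the left side tends to zero, because $\delta x$ is bounded. Since $\delta z_J\to0$, the average of the right side tends to $\psi\Delta v$ if $\lambda=0$, and to $\psi\Delta v/2$ otherwise. This contradiction proves (H4). $\square$

## V. Example

Let $S_0=0$, and consider two static agents

$$
z_1=D_{12}u_2+Q_1w_0,\qquad z_2=D_{21}u_1+Q_2w_0.
$$

Neither agent acts on its own output, so neither satisfies the rank assumption of [5]. If $\delta=D_{12}D_{21}\ne0$, however, the only closed sets are $\emptyset$ and $\mathcal V$, and the plant is admissible.

Here $\hat A=0$, $\hat B=D$ and $\hat C=I$. Thus

$$
L_1=\begin{bmatrix}0&0\\D_{21}&0\end{bmatrix},\qquad
L_2=\begin{bmatrix}0&D_{12}\\0&0\end{bmatrix},\qquad
L_1L_2+L_2L_1=\delta I.
$$

The last identity exhibits a scalar-valued loop polynomial of the kind used in Lemma 1. Two of the maps from Step 2 of Lemma 2 already give

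$$
\big(I-\theta(L_1L_2)^2\big)\big(I-\theta(L_2L_1)^2\big)=(1-\theta\delta^2)I.
$$

With $\theta=\delta_{\max}^{-2}$, this is a uniform contraction on $0<\delta_{\min}\le|\delta|\le\delta_{\max}$, whatever the signs of the couplings.

No time-invariant compensator $\dot\xi=E\xi+Fe$, $u=K\xi$, even a centralized one, stabilizes and regulates for both signs of $\delta$. Indeed, regulation for all $Q$ forces $\dim\ker E\ge2$. Then $\det(E+FDK)$ is affine in each of $D_{12},D_{21}$ and vanishes when either does. It is therefore a constant multiple of $\delta$. But Hurwitz matrices of a given size have determinants of the same sign. So the periodic compensator in Theorem 1(b) cannot in general be replaced by a time-invariant linear one.

## VI. Conclusions

For exosystems with imaginary spectrum and uniformly rooted networks, a converging internal model and two registers per agent suffice to regulate every admissible linear plant. No plant model and no adaptation to the plant are needed, and the agents may be physically coupled if they share a clock.

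The result concerns solvability. The gains come from compactness arguments and may be very large, and we give no bounds on their size or on the transients. The growing gains of Theorem 1(a) carry no guarantee under persistent measurement noise. Quantitative designs for specific uncertainty sets remain open.

## Appendix

*Proof of Lemma 3.* Applying (5) entrywise bounds $c_i-c_0$ and $S_i-S_0$ by $\kappa e^{-\gamma_0t}$. Put $\tilde w=\operatorname{col}(w_i-w_0)$ and $\tilde S=\operatorname{diag}(S_i-S_0)$. Then

$$
\dot{\tilde w}=(I\otimes S_0-H\otimes I)\tilde w+\tilde S\tilde w+\tilde S(\mathbf 1\otimes w_0).
$$

The first term has transition matrix $\Phi_H(t,s)\otimes e^{S_0(t-s)}$, whose norm is at most $\pi(t)e^{-\gamma_0(t-s)}$. Also $|w_0(t)|\le\pi(t)\omega$. By variation of constants, $\varphi(t)=e^{\gamma_0t}|\tilde w(t)|$ satisfies the hypothesis of (13), and the claim follows. $\square$

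*Proof of Lemma 4.* In a basis adapted to $\mathcal R_J\subseteq\mathcal U_J\subseteq\mathbb R^n$,

$$
A=\begin{bmatrix}A^J&*&*\\0&A'&*\\0&0&A''\end{bmatrix},\quad
B_J=\begin{bmatrix}B^J\\0\\0\end{bmatrix},\quad
C_J=[C^J\ *\ *],\quad C_{J^c}=[0\ \ 0\ \ C''].
$$

The pair $(A^J,B^J)$ is controllable and $(C'',A'')$ is observable. Let $n'$ and $n''$ be the sizes of $A'$ and $A''$.

In both (3) and (4), the third block row of the state equation and the rows of $C_{J^c}$ vanish outside the third block column. In that column they have full rank $n''$. Deleting these rows and this column therefore lowers the rank by exactly $n''$.

Since $[A^J-\lambda I\ \ B^J]$ has full row rank, the rank in (3) equals $n-n'+\operatorname{rank}(A'-\lambda I)$. This proves the first claim. If $A'-\lambda I$ is invertible, the rank in (4) equals $n'+n''$ plus the rank of (14). This proves the second. $\square$

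*Proof of Lemma 5.* (1) Consider the linear map

$$
\mathcal T:\mathcal E^{n+m}\to\mathcal E^{n+q},\qquad
\mathcal T(x,u)=(Ax+Bu-\dot x,\ Cx+Du).
$$

Complexify, and triangularize $d/dt$ on $\mathcal E$. Then $\mathcal T$ becomes block triangular, and its diagonal blocks are the matrices (4) for $J=\mathcal V$ at the roots of $\chi$. They have full row rank. So $\mathcal T$ is onto and $\dim\ker\mathcal T=(m-q)k$.

The map $\eta(0)\mapsto\Gamma e^{Gt}\eta(0)$ is an isomorphism onto $\mathcal E^m$. Steady states therefore correspond exactly to solutions of $\mathcal T(x,u)=-(Pw_0,Qw_0)$. The least-norm solution, for a fixed inner product on $\mathcal E$, has the stated dependence on the data. If $m=q$ the solution is unique. It then commutes with time shifts, so it has the form $Xw_0(t)$.

(2) A vector $\bar x$ lies in $\ker\Theta$ exactly when $e^{\bar At}\bar x$ has entries in $\mathcal E$ and zero output. So $\ker\Theta\cong\ker\mathcal T$, and

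$$
\operatorname{rank}\Theta=n+mk-(m-q)k=n+qk.
$$

This argument uses only that the Rosenbrock matrix has full row rank at the roots of $\chi$.

(3) Take a section of the tuple of $(\Sigma(\wp),\gamma)$ in which all $L_j$ vanish. Let $U'\subset U$ be the inverse images under $\Theta$ of its two subspaces. They are $\bar A$-invariant and contain $\ker\Theta$. By (15) and part (2), it suffices to show that $\bar A$ has no eigenvalue with $\operatorname{Re}\lambda\ge-\gamma$ on $U/U'$.

Put $J=\{i:\operatorname{im}\bar B_i\subseteq U'\}$. For every column $b$ of $\bar B_i$ and every row $f$ of $\bar C_i$ we have $bfU\subseteq U'$. Hence $\bar C_iU=0$ for all $i\notin J$.

The reachable subspace of $(\bar A,\bar B_J)$ is

$$
\bar{\mathcal R}_J=\mathcal R_J\times\{\eta:\eta_i=0\text{ for }i\notin J\},
$$

and it lies in $U'$. Therefore $\bar C_{J^c}\bar{\mathcal R}_J=0$. As each $\Gamma_j$ is onto, this says that $J$ is closed.

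Let $\bar x\in U$ lie in the real spectral subspace of $\bar A$ for $\operatorname{Re}\lambda\ge-\gamma$. The vector $\chi(\bar A)\bar x=(\Theta_0\bar x,0)$ lies in $U$ and in the same spectral subspace. Since $\bar C_{J^c}U=0$, it follows that $\Theta_0\bar x$ lies in $\mathcal U_J$. It also lies in the spectral subspace of $A$ for $\operatorname{Re}\lambda\ge-\gamma$. By Lemma 4 and $\gamma<\mu(\wp)$, its class in $\mathcal U_J/\mathcal R_J$ is zero. Thus $\Theta_0\bar x\in\mathcal R_J$.

By Lemma 4 and (H4), the argument of part (2) applies to the subsystem $(A^J,B^J,C^J,D_{JJ})$. Its augmented system is the restriction of $(\bar A,\bar C_J)$ to $\bar{\mathcal R}_J$. So there is $\bar x'\in\bar{\mathcal R}_J$ with

$$
\Theta_0\bar x'=\Theta_0\bar x,\qquad
\bar C_J\bar A^j\bar x'=\bar C_J\bar A^j\bar x\quad(0\le j<k).
$$

The outputs outside $J$ vanish on all of $U$. Hence $\bar x-\bar x'\in\ker\Theta\subseteq U'$, and so $\bar x\in U'$. The spectral subspace of $U/U'$ for $\operatorname{Re}\lambda\ge-\gamma$ is the image of that of $U$, and is therefore zero. $\square$
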